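# A Short Proof of the Mean-Variance Approximation Theorem for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannor and Tsitsiklis showed that mean-variance optimization in finite horizon Markov decision processes is NP-hard, but can be solved approximately in pseudopolynomial time. We give a short, self-contained proof of their approximation theorem. It treats arbitrary rational rewards directly, and uses no linear programming, state-action frequencies, or coupling. With a small addition, the argument also removes the error that they allowed in the constraint on the mean.

**Keywords:** Markov decision processes; variance; dynamic programming; approximation algorithms.

## I. Introduction

Dynamic programming optimizes the expectation of a function of the cumulative reward $W$ in a Markov decision process (MDP). The variance of $W$ is not an objective of this kind, because its center depends on the policy. We are concerned here with computing $v^*(\lambda)$, the least variance compatible with a mean of at least $\lambda$.

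Mannor and Tsitsiklis (2011; see also 2013) proved that this problem is NP-hard. Their analysis culminates in an approximation theorem (Theorem 10; all numbers refer to the arXiv version), which is our subject. It says that $v^*(\lambda)$ can be found in pseudopolynomial time, up to an error $\epsilon$ in the variance and an error $\nu$ in the mean. Theirs is the only proof known to us, and it has four layers:

1. The state-action frequencies of an augmented MDP form a polyhedron (their Theorem 5, quoted from the theory of constrained MDPs; see Altman, 1999).
2. For integer rewards, slices of this polyhedron are handled by polynomial time linear programming (their Theorem 9).
3. For general rewards, two more MDPs are introduced, and a coupling bounds the Hausdorff distance between the sets of achievable moments (their Proposition 1).
4. This distance bound is converted into a bound on $v^*$.

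The last two layers are needed because rounding the rewards changes both the information available to a policy and its mean. We avoid both effects by leaving the MDP as it is. The rounded cumulative reward is just a statistic of the history, and we use it *only inside the square* that measures the variance. The mean is additive over time, so it needs no rounding. The set of feasible policies is then unchanged, and the rounding error is controlled by a pointwise estimate. The first two layers are replaced by a backward recursion and one coin toss.

The individual tools are known. The closest work is that of Xia and Yu (2025), who use the identity $\mathrm{Var}(W)=\min_m\mathbb E[(W-m)^2]$, following Xia (2016), and obtain essentially the unrounded form of recursion (4) below. They optimize a weighted combination of mean and variance, by an iteration that in general converges to a local optimum. A related quadratic embedding is due to Li and Ng (2000). Brázdil, Chatterjee, Forejt, and Kučera (2013) combine a scalar grid with linear programming for the variance of the long-run average reward. Comparing policies through a Lagrange multiplier goes back to Everett (1963), and meeting an MDP constraint by mixing two deterministic policies to Beutler and Ross (1985). Rounded running totals serve as state variables in Bastani, Ma, Shen, and Xu (2022) and in McMahan and Zhu (2023). Our contribution is to arrange these tools so that the four layers above are unnecessary.

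Section II fixes notation. Section III gives brief proofs of the two hardness theorems, which explain why one settles for a pseudopolynomial algorithm. Section IV, which is independent of Section III, proves the approximation theorem and then strengthens it to $\nu=0$. Section V concludes.

## II. The Model

We use the model of Mannor and Tsitsiklis (2011).

### A. Markov Decision Processes

An MDP has a horizon $T$, a finite state set $\mathcal S$ with initial state $s_0$, a finite set of actions at each state (drawn from a set $\mathcal A$), and a finite reward set $\mathcal R\subset\mathbb Q$. Let $K=\max_{r\in\mathcal R}|r|$. Given the past, and given that the state and action at time $t$ are $(S_t,A_t)=(s,a)$, the next state and the reward are $(S_{t+1},R_t)=(s',r)$ with probability
$$p_t(s'\mid s,a)\,g_t(r\mid s,a).$$
We write $W_t=R_0+\cdots+R_{t-1}$, with $W_0=0$.

All numerical inputs are rational, and the tables $p_t$ and $g_t$ are listed for each $t$. The *instance size* is the binary length of the input. In particular, it is at least as large as each of $T$, $|\mathcal S|$, $|\mathcal A|$, and $|\mathcal R|$.

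### B. Policies

Let $H_t=(S_{0:t},A_{0:t-1},R_{0:t-1})$ be the history, and let $U_0,\ldots,U_{T-1}$ be independent uniform randomization variables. In the general class $\Pi_{h,u}$, the action $A_t$ is a function of $(H_t,U_{0:t})$. In the subclasses $\Pi_h$, $\Pi_{t,s,w}$, and $\Pi_{t,s}$, it is a time-dependent function of $H_t$, of $(S_t,W_t)$, and of $S_t$, respectively. The classes $\Pi_{t,s,w,u}$ and $\Pi_{t,s,u}$ extend the last two by allowing dependence on $U_t$. Unless a class is named, a policy is an element of $\Pi_{h,u}$.

### C. Performance Criteria

Let $J_\pi=\mathbb E_\pi[W_T]$ and $V_\pi=\mathrm{Var}_\pi(W_T)$. The problem MV-MDP($\Pi$) asks whether some $\pi\in\Pi$ has $J_\pi\ge\lambda$ and $V_\pi\le v$. The corresponding tradeoff curve is
$$v^*(\lambda)=\inf\{V_\pi:\ \pi\in\Pi_{h,u},\ J_\pi\ge\lambda\},$$
with $\inf\emptyset=\infty$. This function is nondecreasing.

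## III. Complexity Results

The following statement contains Theorems 3 and 4 of Mannor and Tsitsiklis (2011), and the reductions are theirs. In the first we record a gap. In the second, a conditional variance replaces an auxiliary branch and a case analysis.

**Theorem 1.**

(a) *For each of the six policy classes, and with integer rewards, it is NP-hard to distinguish instances where some policy has $J_\pi=V_\pi=0$ from instances where every policy has $V_\pi\ge1/4$.*

(b) *For $\Pi=\Pi_{t,s}$ and $\Pi=\Pi_{t,s,u}$, the problem* MV-MDP($\Pi$) *is strongly NP-hard.*

**Proof.** (a) Take an instance $r_1,\ldots,r_n$ of PARTITION. At time 0, with zero reward, a fair coin decides whether all later rewards are zero, or whether the controller picks a reward $\pm r_t$ at each time $t=1,\ldots,n$. An equal partition gives a policy in $\Pi_{t,s}$ with $W_T=0$. If there is none, then under any policy the events $W_T=0$ and $|W_T|\ge1$ each have probability $1/2$. For an independent copy $W_T'$, we get $V_\pi=\frac12\mathbb E[(W_T-W_T')^2]\ge1/4$.

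(b) Take an instance of 3SAT, and let $T=3$ and $\lambda=v=0$. The process first moves, with zero reward, to a uniformly random clause. The controller selects a literal of that clause, receives its sign $\pm1$, and moves to its variable. There it picks a last reward $\pm1$.

Given a satisfying assignment, select a true literal in each clause, and pick $-1$ at true variables and $+1$ at false ones. Then $W_T=0$. Conversely, under a policy in $\Pi_{t,s,u}$, the rewards $R_1$ and $R_2$ are independent given $S_2$, so $V_\pi\ge\mathbb E[\mathrm{Var}(R_1\mid S_2)]$. If $V_\pi=0$, no variable is selected with both signs. The literals selected with positive probability can therefore all be made true, and every clause contains one. **q.e.d.**

## IV. Approximation Algorithms

For $\epsilon,\nu>0$, Mannor and Tsitsiklis ask for a value $\hat v$ such that
$$v^*(\lambda-\nu)-\epsilon\ \le\ \hat v\ \le\ v^*(\lambda+\nu)+\epsilon. \tag{1}$$

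### A. General Rewards

Since $v^*$ is nondecreasing, inequality (2) below implies (1). The next result therefore contains their Theorems 9 and 10.

**Theorem 2.** *Given an MDP with rational rewards, a threshold $\lambda$, and $\epsilon,\nu>0$, one can compute a value $\hat v$ with*
$$v^*(\lambda)\ \le\ \hat v\ \le\ v^*(\lambda+\nu)+\epsilon, \tag{2}$$
*in time polynomial in the instance size, $K$, $1/\epsilon$, and $1/\nu$.*

**Proof.** Divide the rewards, $\lambda$, and $\nu$ by $B=\max\{1,KT\}$, and divide $\epsilon$ by $B^2$. We may thus assume that $|r|\le1/T$ for every reward $r$, so that $|W_T|\le1$. Put
$$\delta=\frac{\epsilon}{8T+10},\qquad \eta=4(T+1)\delta,\qquad\text{so that}\quad 2\eta+2\delta=\epsilon.$$
Let $[x]$ denote $x$ rounded toward zero to a multiple of $\delta$, and let $G=\delta\mathbb Z\cap[-1,1]$. For $m\in G$ and any policy $\pi$, define
$$Y_t=[R_0]+\cdots+[R_{t-1}],\qquad C_m(\pi)=\mathbb E_\pi[(Y_T-m)^2]\in[0,4].$$

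*Step 1: Replacing the variance.* Every policy satisfies
$$\Big|\min_{m\in G}C_m(\pi)-V_\pi\Big|\le\eta. \tag{3}$$
Indeed, $|Y_T-W_T|\le T\delta$, and $x\mapsto x^2$ is 4-Lipschitz on $[-2,2]$. Hence $C_m(\pi)\ge\mathbb E_\pi[(W_T-m)^2]-\eta\ge V_\pi-\eta$ for every $m\in G$. For $m=[J_\pi]$, the variables $Y_T-m$ and $W_T-J_\pi$ differ by at most $(T+1)\delta$, so $C_m(\pi)\le V_\pi+\eta$.

*Step 2: A backward recursion.* For $m\in G$ and $\theta\ge0$, we minimize $C_m(\pi)-\theta J_\pi$ as follows. Let $F_T(s,y)=(y-m)^2$ and, for $y\in G$ with $|y|\le t/T$, let
$$F_t(s,y)=\min_a\sum_{s',r}p_t(s'\mid s,a)\,g_t(r\mid s,a)\,\Big(F_{t+1}(s',y+[r])-\theta r\Big). \tag{4}$$
Note that $r$ is not rounded in the term $\theta r$. Under any policy, conditioning on $(H_t,U_{0:t})$ shows that $\mathbb E_\pi[F_t(S_t,Y_t)-\theta W_t]$ is nondecreasing in $t$. It starts at $F_0(s_0,0)$ and ends at $C_m(\pi)-\theta J_\pi$. It is constant under the deterministic policy that takes a minimizing action at $(S_t,Y_t)$, so this policy is optimal in $\Pi_{h,u}$. Its values of $C_m$ and $J$ are computed by propagating the distribution of $(S_t,Y_t)$ forward.

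*Step 3: Meeting the constraint.* Fix $m\in G$, and let $n=\lceil4/(\delta\nu)\rceil$. For $k=0,\ldots,n$, let $\pi_k$ be the policy from Step 2 for $\theta=k\delta$, and let $J_k$ be its mean. Its optimality says that
$$C_m(\pi_k)\le C_m(\pi)+k\delta\,(J_k-J_\pi)\qquad\text{for every policy }\pi. \tag{5}$$

Suppose that $J_n<\lambda$. Since $0\le C_m\le4$, inequality (5) with $k=n$ gives $J_\pi\le J_n+\nu<\lambda+\nu$ for every $\pi$. Thus $v^*(\lambda+\nu)=\infty$, and we stop and output $\hat v=\infty$, which satisfies (2).

Otherwise, we construct a policy $\sigma_m$, with mean at least $\lambda$, such that
$$C_m(\sigma_m)\le C_m(\pi)+2\delta\qquad\text{whenever }J_\pi\ge\lambda. \tag{6}$$
If $J_0\ge\lambda$, then $\sigma_m=\pi_0$ will do, by (5). If not, choose $k$ with $J_{k-1}<\lambda\le J_k$, and $\alpha\in(0,1]$ with $(1-\alpha)J_{k-1}+\alpha J_k=\lambda$. Let $\sigma_m$ use $U_0$ to follow $\pi_k$ with probability $\alpha$, and $\pi_{k-1}$ otherwise. Its mean is $\lambda$. When $J_\pi\ge\lambda$, we may replace $J_\pi$ by $\lambda$ in (5). Averaging the resulting inequalities for $k-1$ and $k$, with weights $1-\alpha$ and $\alpha$, gives
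$$C_m(\sigma_m)\le C_m(\pi)+\alpha\delta\,(J_k-\lambda).$$
This proves (6), because $J_k-\lambda\le J_k-J_{k-1}\le2$.

*Step 4: The output.* Carry out Step 3 for every $m\in G$. If it never stops the algorithm, output
$$\hat v=\eta+\min_{m\in G}C_m(\sigma_m),$$
and let $\sigma$ be a policy $\sigma_m$ attaining the minimum. For every $\pi$ with $J_\pi\ge\lambda$, inequalities (3) and (6) give
$$v^*(\lambda)\le V_\sigma\le\hat v\le\eta+2\delta+\min_{m\in G}C_m(\pi)\le V_\pi+\epsilon. \tag{7}$$
Taking the infimum over $\pi$ yields $v^*(\lambda)\le\hat v\le v^*(\lambda)+\epsilon$, and hence (2).

The algorithm solves $|G|(n+1)$ recursions, each with $O(T|G||\mathcal S|^2|\mathcal A||\mathcal R|)$ arithmetic operations, and $|G|\le1+2/\delta$. If $D$ is the product of the denominators of $\delta$, the rewards, and the probabilities, then the values in Step 2 are multiples of $D^{-(2T+2)}$ of magnitude at most $4+\theta$. All numbers therefore have polynomial length. **q.e.d.**

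### B. Uniform Approximation

The tolerance $\nu$ was needed only to justify the output $\infty$. It can be removed.

**Theorem 3.** *In time polynomial in the instance size, $K$, and $1/\epsilon$, one can either determine that $v^*(\lambda)=\infty$, or compute a value $\hat v$ and a policy $\sigma$ with*
$$J_\sigma\ge\lambda,\qquad v^*(\lambda)\le V_\sigma\le\hat v\le v^*(\lambda)+\epsilon.$$
*The policy $\sigma$ is a mixture of at most two deterministic policies.*

**Proof.** After the scaling above, let $d$ be the product of the denominators of the rewards and probabilities, and let $N=d^{2T+1}$. Under a deterministic policy, the probability of a possible trajectory is a product of $2T$ input probabilities, so the mean is a multiple of $1/N$. Run the preceding algorithm with $\nu=1/(2N)$.

If the output is finite, (7) gives the claim. If it is $\infty$, then Step 3 has shown that $J_n<\lambda$ and that $J_\pi\le J_n+1/(2N)$ for all $\pi$. For deterministic $\pi$, this forces $J_\pi\le J_n$. Conditioning on $U_{0:T-1}$ extends this bound to all policies, so $v^*(\lambda)=\infty$.

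Although $n$ may now be exponentially large, $\log n$ is polynomially bounded, and we need not compute every $\pi_k$. When $J_0<\lambda\le J_n$, bisection maintains indices $i<j$ with $J_i<\lambda\le J_j$, and makes them adjacent after $O(\log n)$ recursions. This is all that Step 3 requires. **q.e.d.**

The reverse tradeoff, $\lambda^*(v)=\sup\{J_\pi:V_\pi\le v\}$, follows at once. Apply Theorem 3 to each multiple $\lambda$ of $\nu$ in $[-KT-\nu,KT]$. Let $\hat\lambda$ be the largest one for which $\hat v\le v+\epsilon$, or $-\infty$ if there is none. Then
$$\lambda^*(v)-\nu\le\hat\lambda\le\lambda^*(v+\epsilon).$$
The upper bound is witnessed by $\sigma$. For the lower bound, if $V_\pi\le v$, then the largest multiple of $\nu$ not exceeding $J_\pi$ passes the test.

## V. Conclusions

Once rounding is confined to the quadratic term, the approximation theorem follows from a Lipschitz estimate, a backward recursion, and the average of two inequalities.

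The results also bear on the questions listed at the end of Mannor and Tsitsiklis (2011). Theorem 3 gives the pseudopolynomial uniform approximation of $v^*(\lambda)$ requested in their question (b). Their question (c) asks whether achieving (1) is NP-hard. It is, by Theorem 1(a): with $\lambda=-1$, $\nu=1$, and $\epsilon=0.1$, the two cases give $\hat v\le0.1$ and $\hat v\ge0.15$, respectively. We have not addressed whether, for integer rewards, $v^*(\lambda)$ can be computed exactly, or $\lambda^*(v)$ approximated uniformly, in pseudopolynomial time.
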